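# When Functional Additive Regression Turns Gaussian Hubs Into Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Li, Li and Zhao (2023) estimate a nonparametric functional graph by penalizing the Hilbert–Schmidt norms of regression operators. We show that their consistency theorem cannot be extended to Gaussian data with the kernels they recommend, even under arbitrarily weak dependence. The number of nodes is fixed and, unless stated otherwise, the tuning parameter satisfies $\lambda\to0$ and $n\lambda^3\to\infty$, as in their theory.

For finite-dimensional Gaussian functions and radial basis kernels, under a condition on the loadings and bandwidths, we find the exact threshold for recovering the neighborhood of a leaf. For standardized scalar hub models with a common bandwidth and correlations at most $0.97$ in absolute value, the estimate is a union of cliques with probability tending to one. For a hub with exchangeable $m$-dimensional leaves at small correlation $\rho$, and a class of stationary kernels, the critical value of a fixed $\lambda$ is $\exp\{-\Theta(\rho^{-4/(m+2)})\}$. For infinite-dimensional Gaussian hubs with exchangeable leaves and finite-rank coupling, cliques appear for every bandwidth.

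**Keywords:** Additive conditional independence; Irrepresentable condition; Neighborhood selection; Regression operator; Sparsistency.

## 1. Introduction

### 1.1. Motivation and Results

Graphical models for random functions are used to describe networks such as those behind multichannel brain recordings. Lee, Li, Li and Zhao (2023), hereafter LLLZ, remove the Gaussian restriction from such models by means of the functional additive regression operator (FARO). They regress the kernel features of each node on those of the others, and read the graph from the nonzero blocks of a penalized fit. They prove consistency under five assumptions, and recommend rich kernels such as the radial basis function (RBF) kernel.

Their first assumption requires the true regression operators to be Hilbert–Schmidt. It looks like a technical condition that a better proof might remove. The natural test case is a Gaussian hub, in which several leaves are conditionally independent given one central node. This is the graph structure of their main simulation. The additive model for a leaf is exactly correct, and the correlations can be made as small as we like.

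In this article we show that the conclusion itself fails there, and we locate the boundary in three settings.

1. **An exact threshold (Theorem 1).** For finite-dimensional Gaussian functions and RBF kernels satisfying condition (5), recovery at a leaf is decided by an explicit constant $\Lambda$. It succeeds for $\Lambda<1/2$ and fails for $\Lambda>1/2$. For standardized scalar leaves with a common bandwidth and correlation $\rho$ with the hub, $\Lambda=(2\rho^2)^{-1/4}$. Thus the condition is violated *more* severely as the dependence weakens.
2. **The critical tuning parameter (Theorem 2).** For an exchangeable $m$-dimensional hub with small $\rho$, and for RBF, Laplace or Matérn kernels, a fixed $\lambda$ recovers the graph if $\log(1/\lambda)\le c\rho^{-4/(m+2)}$. It fails if $\log(1/\lambda)\ge C\rho^{-4/(m+2)}$.
3. **Infinite-dimensional functions (Theorem 3).** For exchangeable leaves coupled to the hub through finitely many scores, and a hub kernel that decays fast enough, the analogue of $\Lambda$ is infinite.

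Informally, conditioning at correlation $\rho$ stretches a function by the factor $1/\rho$. This lowers its variance but can raise its kernel norm, which does not see the probability density. As $\lambda$ decreases, the fit extends into the tails, and the second effect takes over.

### 1.2. Related Work

Selection consistency of $L_1$ methods is governed by irrepresentable conditions (Meinshausen and Bühlmann 2006; Zhao and Yu 2006; Jia and Yu 2010). The familiar failures, including that of Bento and Montanari (2009) for Ising models, are caused by strong dependence.

The closest work is Bach (2008), who gave necessary conditions and sufficient conditions for multiple kernel learning when the target lies in the reproducing kernel Hilbert space (RKHS). LLLZ treat operator-valued coefficients, also with a target of finite norm. We borrow from these papers the optimality conditions and the view of the estimator as a reweighted ridge regression. In our setting the target has infinite norm, so their conditions are undefined. We compute what replaces them.

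The restrictiveness of RKHS range assumptions is discussed by Klebanov, Schuster and Sullivan (2020). Li et al. (2024) obtain ridge regression rates beyond such assumptions, but do not study selection. Philipp et al. (2024) prove that linear Gaussian transitions preserve Gaussian RKHSs under suitable conditions; the first step of our proof of Theorem 1 is a calculation of that kind. The remaining steps combine the Gaussian eigen-expansion of Zhu et al. (1998) with a localization argument in the spirit of Landau (1975). Liu and Ruan (2024) exhibit a different failure of kernel selection, in which dependence maximization misses relevant variables. We know of no earlier version of the threshold (6) or of the exponent $4/(m+2)$.

### 1.3. Organization

Section 2 describes the model and Section 3 the estimator. Section 4 states the results. Section 5 covers two approximations used in computation, and Section 6 concludes. All proofs are in the Appendix.

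## 2. Model

### 2.1. Operators and the Graph

Let $\mathsf V=\{1,\dots,p\}$ with $p$ fixed, and let $X_l$, $l\in\mathsf V$, be random elements of separable Hilbert spaces. Node $l$ has a continuous kernel $\kappa_l$ with $\kappa_l(x,x)\le1$ and RKHS $\mathcal H_l$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. Positive constants $c,C$ may change from line to line.

Let $\mathcal L$ be the space of centered square-integrable functions of $X$, and $\mathcal L_l$ the subspace of functions of $X_l$. Let $P_{\mathsf A}$ be the projection onto the closure of $\sum_{l\in\mathsf A}\mathcal L_l$. In particular, $P_k$ is conditional expectation given $X_k$. Define
$$J_l:\mathcal H_l\to\mathcal L,\qquad J_lf=f(X_l)-Ef(X_l),$$
and $J_{\mathsf A}f=\sum_{l\in\mathsf A}J_lf_l$. Then $\|J_l\|\le1$, and the covariance operators are $\Sigma_{lk}=J_l^*J_k$.

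We assume throughout that $J_l$ has dense range in $\mathcal L_l$. This holds for characteristic kernels (Fukumizu, Bach and Jordan 2009), including the RBF and Laplace kernels on a separable Hilbert space (Ziegel, Ginsbourger and Dümbgen 2024).

The additive conditional independence graph $\mathsf E$ (Li and Solea 2018) is defined by
$$(i,l)\notin\mathsf E\iff (P_{-i}-P_{-(i,l)})J_i=0 .$$

### 2.2. Leaves and Hubs

**Definition 1.** A set $\mathsf B\not\ni k$ is a *branch at $k$* if $X_{\mathsf B}$ is conditionally independent of the remaining nodes given $X_k$. Node $i$ is a *leaf at $k$* if $\{i\}$ is a branch at $k$ and $X_i$ is not independent of $X_k$.

Whenever $i$ is a leaf at $k$, we impose the following condition.

**Assumption A.** The maximal correlation $\varrho_k$ between $X_k$ and $X_{-k}$ is less than one.

For Gaussian $X$, $\varrho_k$ equals the largest linear canonical correlation (Kolmogorov and Rozanov 1960). Hence Assumption A holds for every nondegenerate finite-dimensional Gaussian law.

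At a leaf, $P_{-i}J_i=P_kJ_i\ne0$. By Assumption A, no nonzero member of $\mathcal L_k$ is a function of $X_{-k}$. Therefore $k$ is the only neighbor of $i$ in $\mathsf E$.

**Definition 2.** $X$ follows a *hub model* if $\mathsf V$ splits into mutually independent groups, each consisting of a node $k$ and at least two leaves at $k$. We write $\mathsf K$ for the graph in which each group is a clique.

In a hub model $\mathsf E$ is a union of stars, so $\mathsf K\neq\mathsf E$.

## 3. Estimation

Let $\hat\Sigma$ be the empirical covariance operator of $n$ independent, fully observed copies of $X$. Since the kernels are bounded, $e_n=\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$. For a response node $i$, let $\hat B=(\hat B_l)_{l\ne i}$ be any minimizer of
$$-2\langle\hat\Sigma_{-i,i},B\rangle+\langle B,\hat\Sigma_{-i,-i}B\rangle+\lambda\Big\{\theta\|B\|^2+\Big(\sum_{l\ne i}\|B_l\|\Big)^2\Big\}.\tag{1}$$
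Here $\theta\in[0,1]$ is fixed. The estimator of LLLZ has $\theta=1$, and their simplification for large graphs corresponds to $\theta=0$.

Put $\hat{\mathsf N}_i=\{l:\hat B_l\ne0\}$. The graph $\hat{\mathsf E}_{\rm OR}$ joins two nodes if either selects the other, and $\hat{\mathsf E}_{\rm AND}$ joins them if both do.

We call $\lambda$ *admissible* if $\lambda\to0$ and $n\lambda^3\to\infty$ in probability. It may depend on the data and on $i$. For fixed $p$ this is the range in Corollary 1 of LLLZ, and the range in which their Theorem 6 gives consistency.

Write $\beta=\sum_l\|\hat B_l\|$ and $\hat G_l=\hat\Sigma_{li}-\hat\Sigma_{l,-i}\hat B$. For $l\in\hat{\mathsf N}_i$, write $h_l=\theta+\beta/\|\hat B_l\|\ge1$. By convexity, $\hat B$ minimizes (1) if and only if
$$\hat G_l=\lambda h_l\hat B_l\quad(l\in\hat{\mathsf N}_i),\qquad \|\hat G_l\|\le\lambda\beta\quad(l\notin\hat{\mathsf N}_i).\tag{2}$$
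In particular, $\|\hat G_l\|=\lambda(\beta+\theta\|\hat B_l\|)$ at every selected node.

## 4. Theory

### 4.1. Reduction to a Population Ratio

We first compare $\hat B$ with a population ridge regression that uses the sample weights.

**Lemma 1.** Let $\lambda\le1$, and let $\hat B\neq0$ have support $\mathsf S$ and satisfy the equalities in (2). Put $H={\rm diag}(h_l)$, $\tilde B=(\Sigma_{\mathsf{SS}}+\lambda H)^{-1}\Sigma_{\mathsf Si}$ and $\tilde G_l=\Sigma_{li}-\Sigma_{l\mathsf S}\tilde B$. Then, for every $l\ne i$,
$$\|H^{1/2}(\hat B-\tilde B)\|\le \frac{e_n(1+\beta)}{\lambda},\qquad \|\hat G_l-\tilde G_l\|\le\frac{2e_n(1+\beta)}{\sqrt\lambda}.$$

The next result holds for any distribution. It shows that $\mathsf K$ is the largest possible limit in a hub model.

**Proposition 1.** Let $\lambda$ be admissible. With probability tending to one, the following hold.

(a) For every $(i,l)\in\mathsf E$, $\|\hat B_l\|$ exceeds a positive constant.

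(b) If $i$ has a neighbor in $\mathsf E$, $i\in\mathsf A$, and $X_{\mathsf A}$ is independent of $X_{\mathsf V\setminus\mathsf A}$, then $\hat{\mathsf N}_i\subseteq\mathsf A$.

Now fix a leaf $i$ at $k$. Put $T_l=P_kJ_l$, and on $\mathcal L_k$ define $K=J_kJ_k^*$ and $Q_\tau=(K+\tau)^{-1}$. With $c_k=1-\varrho_k^2$, let
$$\mathcal Q_\tau=\{Q:\ Q_{\tau/c_k}\le Q\le Q_\tau\},\qquad \Lambda_j(Q)=\frac{\|T_j^*QT_i\|}{\|J_k^*QT_i\|}.\tag{3}$$
Every $Q\in\mathcal Q_\tau$ satisfies $J_k^*QJ_k\le I$, and
$$Q\ge c_kQ_\tau,\qquad \|J_k^*QT_i\|^2\le{\rm tr}(T_i^*QT_i).\tag{4}$$
The class $\mathcal Q_\tau$ absorbs the effect of whichever other nodes have been selected.

**Lemma 2.** Let $i$ be a leaf at $k$ and let $\lambda$ be admissible. Then $\tau=\lambda h_k\to0$ in probability, and with probability tending to one there is a random $Q\in\mathcal Q_\tau$ satisfying (a) and (b).

(a) If $\mathsf B\not\ni i$ is a branch at $k$, $j\in\mathsf B$ and $\hat{\mathsf N}_i\cap\mathsf B=\varnothing$, then
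$$\Lambda_j(Q)\le\{1+o_P(1)\}\,\frac{\beta}{\beta+\theta\|\hat B_k\|}.$$

(b) With $\delta={\rm tr}(T_i^*QT_i)/\|J_k^*QT_i\|^2-1$, we have $1-\|\hat B_k\|/\beta\le6\delta+o_P(1)$.

(c) Let $\lambda$ be either admissible or a constant in $(0,1/2]$. Put $\Lambda^*=(1+\theta)\max_{j\ne i,k}\Lambda_j(Q_{(1+\theta)\lambda})$ and fix $\eta>0$. If $P(\Lambda^*\le1-\eta)\to1$, then $P(\hat{\mathsf N}_i=\{k\})\to1$. If $P(\Lambda^*\ge1+\eta)\to1$, then $P(\hat{\mathsf N}_i\subseteq\{k\})\to0$.

### 4.2. The Exact Threshold for Radial Basis Kernels

Suppose each function lies in an $m$-dimensional space, identified with $\mathbb R^m$. Let $X$ be nondegenerate Gaussian, centered without loss of generality, and let $\kappa_l(x,y)=\exp(-\gamma_l|x-y|^2)$. For $l\ne k$, write $X_l=A_lX_k+\varepsilon_l$, where $\varepsilon_l\sim N(0,S_l)$ is independent of $X_k$. Consider the condition
$$0<\Gamma_l<\gamma_kI,\qquad\text{where }\ \Gamma_l=\gamma_lA_l^{\mathsf T}(I+4\gamma_lS_l)^{-1}A_l.\tag{5}$$
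It says that $A_l$ is invertible and that $\kappa_l$ is not too narrow relative to $\kappa_k$. Put $\Delta_l=\Gamma_l^{-1}-\gamma_k^{-1}I$ and
$$\Lambda_{ij}^2=\Big(\frac{\gamma_k}{\gamma_j}\Big)^{m/2}\frac1{|\det A_j|}\Big\{\frac{\det\Delta_i}{\det(\Delta_i+\Delta_j)}\Big\}^{1/2}.\tag{6}$$

**Theorem 1.** In this setting, let $i$ be a leaf at $k$ satisfying (5), and let $\lambda$ be admissible.

(a) Let $\mathsf B\not\ni i$ be a branch at $k$. If some $j\in\mathsf B$ satisfies (5) and $(1+\theta)\Lambda_{ij}>1$, then $P(\hat{\mathsf N}_i\cap\mathsf B\ne\varnothing)\to1$.

(b) If every $j\ne i,k$ satisfies (5) and $(1+\theta)\Lambda_{ij}<1$, then $P(\hat{\mathsf N}_i=\{k\})\to1$.

(c) In all cases, $\sum_{l\ne i,k}\|\hat B_l\|=o_P(\|\hat B_k\|)$.

The set $\mathsf V\setminus\{i,k\}$ is itself a branch. So when (5) holds at all nodes $l\neq k$, parts (a) and (b) settle recovery at the leaf except in the case of equality.

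For $m=1$, unit variances and a common $\gamma$, let $\rho_l={\rm corr}(X_l,X_k)$. Then (5) holds whenever $\rho_l\ne0$, and $\Delta_l=(4+1/\gamma)(\rho_l^{-2}-1)$. The bandwidth cancels from (6), leaving
$$\Lambda_{ij}^{-4}=\rho_j^2+(1-\rho_j^2)\frac{\rho_i^2}{1-\rho_i^2}.\tag{7}$$
Thus $\Lambda_{ij}>1$ exactly when $\rho_i^2<1/2$, and $\Lambda_{ij}>1/2$ whenever $\rho_i^2\le16/17$. With linear kernels, by contrast, the ratio in (3) equals $|\rho_j|$. Theorem 1(a) and Proposition 1 give the following.

**Corollary 1.** Let $X$ be a nondegenerate Gaussian vector with unit variances. Use a common RBF kernel, $\theta=1$ and admissible $\lambda$.

(a) If the Markov graph is a tree on $p\ge3$ nodes, and some leaf has absolute correlation at most $0.97$ with its neighbor, then $P(\hat{\mathsf E}_{\rm OR}=\mathsf E)\to0$.

(b) In a hub model whose hub–leaf correlations are all at most $0.97$ in absolute value, $P(\hat{\mathsf E}_{\rm AND}=\hat{\mathsf E}_{\rm OR}=\mathsf K)\to1$.

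Both statements hold for every $\theta\in[0,1]$ if $0.97$ is replaced by $0.7$.

The next example is the finite-dimensional Gaussian version of Model I of LLLZ, with the population form of their bandwidth rule.

**Corollary 2.** Consider a hub model in $\mathbb R^m$ with leaves $X_l=X_k+\varepsilon_l$, where the hubs and errors are independent with a common nondegenerate Gaussian law. Use RBF kernels with $\gamma_l=(E|X_l-X_l'|)^{-2}$, where $X'$ is an independent copy of $X$. For $\theta=1$, admissible $\lambda$ and every $m$, $P(\hat{\mathsf E}_{\rm AND}=\hat{\mathsf E}_{\rm OR}=\mathsf K)\to1$.

Indeed, $A_l=I$ and $\gamma_l=\gamma_k/2$ at each leaf. So (5) holds, and $\Lambda_{ij}=1>1/2$ for two leaves at the same hub.

### 4.3. The Critical Tuning Parameter

We next determine how small $\lambda$ must be for the failure to appear. Consider one hub $k$ and $p-1\ge2$ leaves,
$$X_l=\rho X_k+(1-\rho^2)^{1/2}\varepsilon_l,\tag{8}$$
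where $X_k$ and the $\varepsilon_l$ are independent $N(0,V)$ vectors in $\mathbb R^m$ and $V>0$. All nodes use a stationary kernel $\kappa(x-y)$ with $\kappa(0)=1$, whose Fourier transform satisfies
$$C_0^{-1}e^{-C_0|\omega|^2}\le\hat\kappa(\omega)\le C_0.\tag{9}$$
This includes the RBF, Laplace and Matérn kernels.

**Theorem 2.** Assume (8) and (9). There are constants $\rho_0,c,C>0$, depending only on $m,p,V$ and $\kappa$, such that the following hold for $0<\rho\le\rho_0$ as $n\to\infty$.

(a) If $\lambda\le1/2$ is fixed and $\log(1/\lambda)\le c\rho^{-4/(m+2)}$, then $P(\hat{\mathsf E}_{\rm OR}=\mathsf E)\to1$.

(b) If $\lambda\le1/2$ is fixed and $\log(1/\lambda)\ge C\rho^{-4/(m+2)}$, then $P(\hat{\mathsf E}_{\rm OR}=\mathsf E)\to0$.

(c) If $\lambda$ is admissible, then $\hat{\mathsf E}_{\rm AND}$ is the complete graph with probability tending to one.

So consistency can be extended to these models, but not with tuning in the admissible range. For small $m$ and $\rho$ the critical $\lambda$ is tiny, and the failure need not be visible at moderate sample sizes.

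### 4.4. Infinite-Dimensional Random Functions

**Theorem 3.** Let $X$ be a Gaussian hub model satisfying Assumption A. Suppose that in each group, with hub $k$:

(i) the leaves have the same conditional law given $X_k$ and the same kernel;

(ii) the covariance of $X_k$ has infinite rank, and its linear cross-covariance with a leaf has finite rank $r$;

(iii) $|\kappa_k(x,y)|\le C(1+\|x-y\|)^{-2r-2}$.

Then, for admissible $\lambda$ and every $\theta\in[0,1]$, $P(\hat{\mathsf E}_{\rm AND}=\hat{\mathsf E}_{\rm OR}=\mathsf K)\to1$.

**Example 1.** Let $W_1,\dots,W_p$, $p\ge3$, be independent Brownian motions on $[0,1]$. Set $X_1=W_1$ and $X_l(t)=\rho\,t\,W_1(1)+W_l(t)$ for $l\ge2$. Here $r=1$. The leaves are informative about $X_1$ only through the noisy values $X_l(1)$, so $\varrho_1<1$. For every $\rho\ne0$, the star is estimated as the complete graph. This holds for RBF or Laplace kernels on $L_2[0,1]$, with any hub bandwidth and any common leaf bandwidth.

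These results do not contradict the theorems of LLLZ. Their Assumption 1, together with Assumption A, would give $T_i=J_kB$ with $\|B\|<\infty$, and hence ${\rm tr}(T_i^*Q_\tau T_i)\le\|B\|^2$ for all $\tau$. Our proofs show that this trace diverges in all three settings. Their assumption therefore excludes these Gaussian models, and no other proof could bring them under their conclusion.

## 5. Implementation

The algorithm of LLLZ estimates the bandwidths from mean pairwise distances, and keeps about $n^{1/5}$ empirical eigenfunctions per node. Neither step affects Section 4.2.

**Proposition 2.** Theorem 1 and Corollaries 1 and 2 remain valid if $\gamma_l$ is replaced by $\hat\gamma_l=\gamma_l+O_P(n^{-1/2})$, and each $\mathcal H_l$ is replaced by the span of its $n_l\ge n^a$ leading empirical eigenfunctions, for a fixed $a\in(0,1)$.

## 6. Discussion

The failure comes from measuring sparsity in a norm that the target does not possess. The false blocks are small: in the setting of Theorem 1, part (c) shows that discarding blocks below half the largest norm recovers the neighborhood of a leaf. Our results do not concern methods that penalize empirical $L_2$ norms, such as that of Ravikumar et al. (2009).

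We have analyzed false selections only in regressions at leaves. The threshold at nodes of higher degree, and the limit of the whole estimate on a long chain, remain open.

## Appendix: Proofs

Throughout, $\ell=1+\log(1/\tau)$ for $0<\tau\le1$.

### A.1. Proof of Lemma 1

Let $Z_l=(\hat\Sigma_{li}-\Sigma_{li})-(\hat\Sigma_{l\mathsf S}-\Sigma_{l\mathsf S})\hat B$, so that $\|Z\|\le e_n(1+\beta)$. Put $M=\Sigma_{\mathsf{SS}}+\lambda H$. The equalities in (2) give
$$\hat B-\tilde B=M^{-1}Z_{\mathsf S},\qquad \hat G_l-\tilde G_l=Z_l-J_l^*J_{\mathsf S}M^{-1}Z_{\mathsf S}.$$
Since $M\ge\lambda H\ge\lambda I$ and $M\ge J_{\mathsf S}^*J_{\mathsf S}$, we have $\|H^{1/2}M^{-1}\|_{\rm op}\le\lambda^{-1}$ and $\|J_{\mathsf S}M^{-1}\|_{\rm op}\le\lambda^{-1/2}$. Both bounds follow. ∎

When $n\lambda^3\to\infty$ and $1/\beta=O_P(1)$, the lemma gives
$$\|H^{1/2}(\hat B-\tilde B)\|=o_P(\beta),\qquad\|\hat G_l-\tilde G_l\|=o_P(\lambda\beta).\tag{10}$$

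### A.2. Proof of Proposition 1

The unpenalized part of (1) is at least $-{\rm tr}\,\hat\Sigma_{ii}\ge-1$. Comparison with $B=0$ gives $\lambda\beta^2\le1$.

The population version of the unpenalized part equals $\mathcal E(B)=\|J_{-i}B-P_{-i}J_i\|^2$ up to a constant. It differs from the sample version by at most $e_n(2\|B\|+\|B\|^2)$. At $\hat B$ this difference is $O(e_n/\lambda)=o_P(1)$. Hence $\mathcal E(\hat B)\le\mathcal E(B)+o_P(1)$ for every fixed $B$. By density, $\inf_B\mathcal E(B)=0$, so $\mathcal E(\hat B)=o_P(1)$. Part (a) follows from
$$\|\hat B_l\|\ge\|(I-P_{-(i,l)})J_{-i}\hat B\|\ge\|(P_{-i}-P_{-(i,l)})J_i\|-\mathcal E(\hat B)^{1/2}.$$

For (b), part (a) gives $1/\beta=O_P(1)$. By independence, $\tilde G_l=0$ for $l\notin\mathsf A$. By (10), $\|\hat G_l\|<\lambda\beta$ with probability tending to one, and then $l$ is not selected. ∎

### A.3. Proof of Lemma 2

By Proposition 1 we may assume that $k\in\mathsf S=\hat{\mathsf N}_i$, that $\|\hat B_k\|\ge c$, and that (10) holds. Then $\tau\le\lambda+\sqrt\lambda/c\to0$.

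Let $U=T_i-J_{\mathsf S}\tilde B$. Since $i$ is a leaf, $J_l^*J_i=J_l^*T_i$ for $l\ne i$, so $\tilde G_l=J_l^*U$. The normal equations $J_l^*U=\lambda h_l\tilde B_l$, $l\in\mathsf S$, give
$$WU+\tau^{-1}KP_kU=T_i,\qquad W=I+\sum_{l\in\mathsf S\setminus k}(\lambda h_l)^{-1}J_lJ_l^*.$$
We have $I-P_{\mathsf S\setminus k}\le W^{-1}\le I$. So the compression $Y$ of $W^{-1}$ to $\mathcal L_k$ satisfies $c_kI\le Y\le I$. Applying $P_kW^{-1}$ to the last display and solving yields
$$P_kU=\tau QT_i,\qquad Q=(K+\tau Y^{-1})^{-1}\in\mathcal Q_\tau.$$
In particular, $\tilde B_k=J_k^*QT_i$ and $\tilde G_k=\tau J_k^*QT_i$.

(a) The range of $U$ consists of functions of $X_{\mathsf S}$. If $\mathsf S\cap\mathsf B=\varnothing$, conditional independence gives $\tilde G_j=T_j^*P_kU=\tau T_j^*QT_i$. Thus $\Lambda_j(Q)=\|\tilde G_j\|/\|\tilde G_k\|$. The claim follows from (2) and (10).

(b) The normal equations give
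$$\tau\,{\rm tr}(T_i^*QT_i)=\langle T_i,U\rangle=\|U\|^2+\lambda\sum_{l\in\mathsf S}h_l\|\tilde B_l\|^2.$$
Hence $\sum_{l\in\mathsf S\setminus k}h_l\|\tilde B_l\|^2\le\delta h_k\|\tilde B_k\|^2$. Since $h_k\|\hat B_k\|^2\le2\beta^2$, (10) gives $h_k\|\tilde B_k\|^2\le3\beta^2$ with probability tending to one. Using (10) again,
$$\beta(\beta-\|\hat B_k\|)\le\sum_{l\in\mathsf S\setminus k}h_l\|\hat B_l\|^2\le6\delta\beta^2+o_P(\beta^2).$$

(c) Consider the minimizer of (1) among operators supported on $\{k\}$. Its only block is $\{\hat\Sigma_{kk}+(1+\theta)\lambda\}^{-1}\hat\Sigma_{ki}$. Its norm is at least $\|\hat\Sigma_{ki}\|/2$ for $\lambda\le1/2$, and $\Sigma_{ki}\ne0$. It satisfies the equality in (2) with $h_k=1+\theta$. So (10) and the calculation above apply with $Y=I$, and
$$\|\hat G_j\|/(\lambda\beta)=\{1+\theta+o_P(1)\}\Lambda_j(Q_{(1+\theta)\lambda})+o_P(1),\qquad j\ne i,k.$$
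If $\Lambda^*\ge1+\eta$, this violates (2), so no minimizer of (1) is supported within $\{k\}$.

If $\Lambda^*\le1-\eta$, the inequalities in (2) hold strictly, so we have found a minimizer. By convexity, all minimizers share the values of $\hat\Sigma_{-i,-i}^{1/2}B$ and $\beta$, and hence of $\hat G$. So all of them have support $\{k\}$. ∎

### A.4. Proof of Theorem 1

Let $i$ and $j$ satisfy (5). We show that, uniformly over $Q\in\mathcal Q_\tau$ as $\tau\to0$,
$${\rm tr}(T_i^*QT_i)/\|J_k^*QT_i\|^2\to1,\qquad\Lambda_j(Q)\to\Lambda_{ij}.\tag{11}$$
The first limit involves only $i$, and gives part (c) by Lemma 2(b). Parts (a) and (b) then follow from Lemma 2(a) and 2(c).

*Step 1: the regression operators.* Let $D=-\mathrm i\nabla$, so that $\mu(D)$ is the Fourier multiplier with symbol $\mu$. Identify $\mathcal H_k$ with $L_2(\mathbb R^m)$ through the unitary map $g\mapsto\hat\kappa_k^{1/2}(D)g$.

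For $l=i,j$, put $w_x=E\kappa_l(\cdot,A_lx+\varepsilon_l)\in\mathcal H_l$. A Gaussian integral gives
$$\langle w_x,w_y\rangle=\det(I+4\gamma_lS_l)^{-1/2}\exp\{-(x-y)^{\mathsf T}\Gamma_l(x-y)\}.$$
The Fourier transform of this kernel, divided by $\hat\kappa_k$, is
$$\mu_l(\omega)=(\gamma_k/\gamma_l)^{m/2}|\det A_l|^{-1}\exp(-\omega^{\mathsf T}\Delta_l\omega/4).$$
Thus $\langle w_x,w_y\rangle=\langle\kappa_k(\cdot,x),\mu_l(D)\kappa_k(\cdot,y)\rangle$. Since $\mu_l$ is bounded, $\kappa_k(\cdot,x)\mapsto w_x$ extends to a bounded operator $R_l^*$ with $R_lR_l^*=\mu_l(D)$. Moreover $(R_lf)(x)=Ef(A_lx+\varepsilon_l)$, so $T_l=J_kR_l$.

Let $u$ be the Gaussian function with Fourier transform $\mu_i^{1/2}$, and let $u_x=u(\cdot-x)$. Then $R_iR_i^*=\int u_x\otimes u_x\,dx$. For every bounded operator $Y$,
$$\|YR_i\|^2=\int\|Yu_x\|^2dx.\tag{12}$$
By Plancherel's identity, for all $x$,
$$\|u_x\|^2=(2\pi)^{-m}\!\int\mu_i,\qquad\|R_j^*u_x\|^2=(2\pi)^{-m}\!\int\mu_i\mu_j.\tag{13}$$

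*Step 2: localization.* Let $\phi$ be the density of $X_k$, written in its principal axes. The uncentered second-moment operator is $\Sigma^\circ=\hat\kappa_k^{1/2}(D)\,\phi\,\hat\kappa_k^{1/2}(D)$. It is a constant times a tensor product of one-dimensional operators $e^{-aD^2}e^{-by^2}e^{-aD^2}$ with $a,b>0$. Mehler's formula states that
$$e^{-t(D^2+y^2)/2}=e^{-\tanh(t/2)D^2/2}\,e^{-\sinh(t)y^2/2}\,e^{-\tanh(t/2)D^2/2}.$$
The product $\tanh(t/2)\sinh t=\cosh t-1$ takes every positive value. Rescaling each coordinate therefore gives
$$\Sigma^\circ=c_*e^{-\mathcal N},\qquad\mathcal N=q_0(D)+q(y),$$
for positive definite quadratic forms $q_0,q$ and a constant $c_*>0$. Hence $F^\circ_\tau=\Sigma^\circ(\Sigma^\circ+\tau)^{-1}$ equals $f_\tau(\mathcal N)$, where
$$0\le f_\tau\le1,\qquad f_\tau(t)\le Ce^{\ell-t},\qquad1-f_{\tau/c_k}(t)\le Ce^{t-\ell}.$$

Translation by $x$ conjugates $\mathcal N-q(x)$ into $\mathcal N+\nabla q(x)^{\mathsf T}y$. Since $u$ is a Schwartz function,
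$$\|\{\mathcal N-q(x)\}^mu_x\|\le C(1+|x|)^m.$$
By Chebyshev's inequality, for each $\epsilon>0$ and $x$ bounded away from zero, the spectral measure of $u_x$ for $\mathcal N$ gives mass at most $C_\epsilon|x|^{-2m}$ to $\{t:|t-q(x)|>\epsilon q(x)\}$.

Set $x=\sqrt\ell\,z$ and let $\tau\to0$.

- If $0<q(z)<1$, then $\langle u_x,(I-F^\circ_{\tau/c_k})u_x\rangle\to0$.
- If $q(z)>1$, then $\langle u_x,F^\circ_\tau u_x\rangle\to0$.
- If $q(z)\ge4$, the choice $\epsilon=1/2$ gives $\langle u_x,F^\circ_\tau u_x\rangle\le Ce^{-q(z)/4}+C|z|^{-2m}$, which is integrable on that region.

By dominated convergence,
$$\int_{q(x)\le\ell}\langle u_x,(I-F^\circ_{\tau/c_k})u_x\rangle dx+\int_{q(x)>\ell}\langle u_x,F^\circ_\tau u_x\rangle dx=o(\ell^{m/2}).\tag{14}$$

*Step 3: conclusion.* Let $F=J_k^*QJ_k$ with $Q\in\mathcal Q_\tau$. We have $J_k^*Q_\tau J_k=I-\tau(\Sigma_{kk}+\tau)^{-1}$, and $\Sigma^\circ-\Sigma_{kk}$ is positive of rank one. Therefore
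$$0\le F\le F^\circ_\tau,\qquad 0\le I-F\le I-F^\circ_{\tau/c_k}+\Pi,$$
where $0\le\Pi\le I$ has rank at most one. Also $\int\langle u_x,\Pi u_x\rangle dx={\rm tr}\{\Pi\mu_i(D)\}\le\mu_i(0)$. So (14) holds with $F$ in both integrals, uniformly in $Q$.

Since $F^2\le F$ and $(I-F)^2\le I-F$, it follows that
$$\int\|Fu_x-1\{q(x)\le\ell\}u_x\|^2dx=o(\ell^{m/2}).$$
Let $v=(2\pi)^{-m}{\rm vol}\{q\le1\}$. By (12) and (13),
$$\|FR_i\|^2\sim{\rm tr}(R_i^*FR_i)\sim v\,\ell^{m/2}\!\int\mu_i,\qquad\|R_j^*FR_i\|^2\sim v\,\ell^{m/2}\!\int\mu_i\mu_j .$$
These three quantities are $\|J_k^*QT_i\|^2$, ${\rm tr}(T_i^*QT_i)$ and $\|T_j^*QT_i\|^2$. Finally, $\int\mu_i\mu_j/\int\mu_i=\Lambda_{ij}^2$, which proves (11). ∎

### A.5. Proof of Theorem 2

All leaves have the same operator $T=T_l$, and we write $\Lambda(Q)$ for the common ratio. Take $\rho^2\le1/2$. Then $c_k=(1-\rho^2)/\{1+(p-2)\rho^2\}\ge1/p$. We prove that, for $\rho\le\rho_0$ and $\tau\le1$,
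$$\Lambda(Q)^2\ge c\min\{\rho^2\ell^{m/2+1},\ \rho^{-m}\}\quad\text{for all }Q\in\mathcal Q_\tau,\tag{15}$$
$$\Lambda(Q_\tau)^2\le C\rho^2\ell^{m/2+1}\quad\text{if }\rho^2\ell\le1.\tag{16}$$

These bounds imply the theorem. For $\tau=(1+\theta)\lambda$ and $\lambda\le1/2$, we have $\log(1/\lambda)\le\ell\le3\log(1/\lambda)$. Choose $\rho_0$ so that $c\rho_0^{-m}\ge4$ in (15). Parts (a) and (b) then follow from Lemma 2(c). Part (c) follows from Lemma 2(a) with $\mathsf B=\{j\}$, together with Proposition 1(a).

We use two identities. The first is
$$\langle g,Q_\tau g\rangle=\min_f\{\|f\|^2_{\mathcal H_k}+\tau^{-1}\|g-J_kf\|^2\},\tag{17}$$
with minimizer $f=J_k^*Q_\tau g$. The second, after complexification, is
$$TT^*=\int g_\omega\otimes g_\omega\,\nu(d\omega),\qquad\nu(d\omega)=(2\pi)^{-m}\hat\kappa(\omega)e^{-(1-\rho^2)\omega^{\mathsf T}V\omega}d\omega,$$
where $g_\omega$ is the centered version of $\exp(\mathrm i\rho\,\omega^{\mathsf T}X_k)$. By (9), the density of $\nu$ lies between two Gaussian functions that do not depend on $\rho$.

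*Step 1: an upper bound on the trace.* Fix $\sigma^2>2C_0$. Let $\chi$ be the convolution of $1\{|x|\le2b\}$ with the $N(0,\sigma^2I)$ density. Take $b=C\sqrt\ell$ with $C$ so large that $E[\{1-\chi(X_k)\}^2|X_k|^2]\le\tau$.

Put $\|f\|_*^2=\int|\hat f(\xi)|^2e^{2C_0|\xi|^2}d\xi$. Plancherel's identity and the rule $x_a(f*g)=(x_af)*g+f*(x_ag)$ give
$$\|\chi\|_*^2\le C\ell^{m/2},\qquad\|x_a\chi\|_*^2\le C\ell^{m/2+1}.$$
By (9), $\|e^{\mathrm i\eta^{\mathsf T}x}f\|_{\mathcal H_k}\le Ce^{C_0|\eta|^2}\|f\|_*$.

In (17), take $g=g_\omega$ and $f=\chi\cdot(e^{\mathrm i\rho\omega^{\mathsf T}x}-1)$. The second term is at most $\rho^2|\omega|^2$. We bound the first both by the triangle inequality and through $e^{\mathrm is}-1=\int_0^1\mathrm ise^{\mathrm its}dt$. This gives
$$\|f\|^2_{\mathcal H_k}\le Ce^{2C_0\rho^2|\omega|^2}\ell^{m/2}\min(1,\rho^2|\omega|^2\ell).$$
For small $\rho_0$ we can integrate against $\nu$, and obtain
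$${\rm tr}(T^*Q_\tau T)\le C\ell^{m/2}\min(1,\rho^2\ell).\tag{18}$$

*Step 2: a lower bound on the numerator.* Now let $\mathbb B$ be the centered ball of radius $b=\{\sigma_{\min}(V)\ell\}^{1/2}$. On $\mathbb B$, the density of $X_k$ is at least $c\tau^{1/2}$. Let $O:\mathcal L_k\to L_2(\mathbb B,dx)$ restrict a function to $\mathbb B$ and subtract its Lebesgue average. By (9), $\int f^2dx\le C_0\|f\|^2_{\mathcal H_k}$. So for all $g$ and $f$,
$$\|Og\|^2\le C\{\|f\|^2_{\mathcal H_k}+\tau^{-1/2}\|g-J_kf\|^2\}.\tag{19}$$
By (17) and (4), $Q\ge cO^*O$. The Hilbert–Schmidt norm is monotone on positive operators, so $\|T^*QT\|\ge c\|OTT^*O^*\|$.

Replace $\nu$ by its Gaussian lower bound, and compress to odd functions on $\mathbb B$, whose averages vanish. Neither step increases the norm. After scaling $\mathbb B$ to the unit ball, with $s=c\rho\sqrt\ell$,
$$\|OTT^*O^*\|^2\ge c\,\ell^m\iint_{|z|,|z'|\le1}e^{-2s^2|z-z'|^2}\big(1-e^{-4s^2z^{\mathsf T}z'}\big)^2dz\,dz'.$$
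Restrict the integral to $1/2\le|z|\le3/4$ and $|z-z'|\le\min(1/4,1/s)$, where $z^{\mathsf T}z'\ge1/8$. This yields
$$\|OTT^*O^*\|^2\ge c\,\ell^m\min\{(\rho^2\ell)^2,(\rho^2\ell)^{-m/2}\}.\tag{20}$$
Together with (4) and (18), this proves (15).

*Step 3: proof of (16).* Suppose $\rho^2\ell\le1$, and let $B_\tau=J_k^*Q_\tau T$. By (17), $\|T-J_kB_\tau\|^2\le\tau\,{\rm tr}(T^*Q_\tau T)$. Apply (19) with $g=Tf_a$ and $f=B_\tau f_a$, and sum over an orthonormal basis $\{f_a\}$. Using (18) and (20),
$$c\rho^2\ell^{m/2+1}\le{\rm tr}(OTT^*O^*)\le C\|B_\tau\|^2+C\tau^{1/2}\rho^2\ell^{m/2+1}.$$
So $\|B_\tau\|^2\ge c\rho^2\ell^{m/2+1}$ for $\tau\le\tau_0$, where $\tau_0$ does not depend on $\rho$. Decrease $\rho_0$ so that this applies at $\tau_0$. The bound then extends to $\tau_0\le\tau\le1$, because $\|B_\tau\|\ge\tau_0\|B_{\tau_0}\|$ there. Finally, $\|T^*Q_\tau T\|\le{\rm tr}(T^*Q_\tau T)\le C\rho^2\ell^{m/2+1}$, which proves (16). ∎

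### A.6. Proof of Theorem 3

Let $i,j$ be leaves at $k$, and write $T=T_i=T_j$ and $M=T^*QT$. By Lemma 2(a) and Proposition 1, it suffices to prove that $\Lambda_j(Q)\to\infty$ uniformly over $Q\in\mathcal Q_\tau$ as $\tau\to0$. By (4),
$$\Lambda_j(Q)^2\ge\|M\|^2_{\rm op}/{\rm tr}\,M.\tag{21}$$

*Step 1: the trace.* Let $\xi=(\xi_1,\dots,\xi_r)$ be the canonical variates of $X_k$ with respect to $X_i$, with canonical correlations $s_1,\dots,s_r\le\varrho_k<1$. By Mehler's expansion, $P_k$ maps $\mathcal L_i$ into functions of $\xi$. Its singular functions are the Hermite polynomials in $\xi$, with singular values $\prod_as_a^{n_a}$.

Splitting at total degree $t$ gives $T=T'+T''$, with ${\rm rank}\,T'\le t^r$ and $\|T''\|\le\varrho_k^t$. Choose an integer $t\le C\ell$ with $\varrho_k^{2t}\le\tau$. Compute the trace separately on $\ker T'$ and on its orthogonal complement. Since $\|Q\|_{\rm op}\le1/\tau$,
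$${\rm tr}\,M\le1+C\ell^r\|M\|_{\rm op}.\tag{22}$$

*Step 2: the largest eigenvalue.* Fix a unit vector $f\in\mathcal H_i$ with $g=Tf\ne0$. Then $g$ is a centered function of $\xi$, and $|g|\le2$.

Put $d=2r+1$. Choose a standard Gaussian vector $\zeta\in\mathbb R^d$, independent of $\xi$, in the closed span of the centered linear functionals of $X_k$. Write $X_k=\sum_a\zeta_av_a+X^\perp$ with $v_a=E(\zeta_aX_k)$. The $v_a$ are linearly independent, and $(\xi,X^\perp)$ is independent of $\zeta$.

Let $w$ be the density of the uniform law on $\{|z|\le\sqrt\ell\}$ with respect to $N(0,I_d)$. Set $\psi=g\,w(\zeta)\in\mathcal L_k$. Then
$$\langle g,\psi\rangle=\|g\|^2,\qquad\tau\|\psi\|^2\le C\tau e^{\ell/2}\ell^{-d/2}\le C\ell^{-d/2}.$$
Since $\psi$ is centered, $\langle\psi,K\psi\rangle=E\{\psi(X_k)\psi(X_k')\kappa_k(X_k,X_k')\}$ for an independent copy $X_k'$. Integrating first over $\zeta$ and using (iii),
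$$\langle\psi,K\psi\rangle\le C\ell^{-d/2}\sup_y\int_{\mathbb R^d}\Big(1+\Big\|y+\sum_az_av_a\Big\|\Big)^{-d-1}dz\le C\ell^{-d/2}.$$
The supremum is finite. The component of $y$ in the span of the $v_a$ only shifts $z$, and its orthogonal component only increases the norm.

By (4) and the Cauchy–Schwarz inequality,
$$\|M\|_{\rm op}\ge c_k\langle g,Q_\tau g\rangle\ge\frac{c_k\langle g,\psi\rangle^2}{\langle\psi,(K+\tau)\psi\rangle}\ge c\,\ell^{r+1/2}.$$
With (21) and (22), this gives $\Lambda_j(Q)^2\ge c\,\ell^{1/2}\to\infty$. ∎

### A.7. Proof of Proposition 2

The preceding proofs use only two properties of $\hat\Sigma$: it is the empirical covariance of features of norm at most one, and $e_n=O_P(n^{-1/2})$. We check that both are preserved.

Using $\hat\gamma_l$ is the same as using $\gamma_l$ on the data $\hat s_lX_l$, where $\hat s_l=(\hat\gamma_l/\gamma_l)^{1/2}$. We have
$$\|\kappa_l(\cdot,\hat s_lx)-\kappa_l(\cdot,x)\|_{\mathcal H_l}\le(2\gamma_l)^{1/2}|\hat s_l-1|\,|x|.$$
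So the features change by $O_P(n^{-1/2})$ in empirical root mean square.

Truncation is the same as projecting the features. Indeed, with projected features, projecting $B$ on both sides does not increase the loss, and it lowers the penalty unless $B$ is unchanged. The empirical variance removed by truncation is at most that removed by projecting on the $n_l$ leading eigenfunctions of the population second-moment operator. By Step 2 of Section A.4, the $s$th eigenvalue of that operator is at most $C\exp(-cs^{1/m})$. Allowing for the rescaling above, the removed variance is $O_P(n^{-1})$.

Each modification therefore changes $\hat\Sigma$ by $O_P(n^{-1/2})$. ∎
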